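# Squared Slacks Remember: On-line Non-Convex Optimization across Changes of the Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inequalities in time-varying optimization are often reduced to equalities by squared slack variables. We determine what the resulting tracking ODE follows as its momentum $\alpha$ vanishes. The limit obeys the KKT conditions with sign and complementarity imposed on the *time integral* of each multiplier, so it cannot follow a minimizer that releases a constraint. Under uniqueness and second-order conditions on each face, we show that this limit system is well posed, and that time integrals converge at the optimal rate $\alpha\log(1/\alpha)$, however the active set changes. We then show that replacing the slack $z^2$ by $(z+t)^2$ restores tracking.

## 1 Introduction

When the data of an optimization problem move, its solution meets some constraints and leaves others. We consider

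$$\inf_{x\in\mathbb R^n} f(x,t)\quad\text{s.t.}\quad h(x,t)=0,\quad g(x,t)\le 0,\qquad t\in[0,T],\tag{1}$$

where neither the objective nor the feasible set need be convex.

Massicot and Mareček [1] showed that an ODE with a small momentum parameter $\alpha$ tracks local minima under equality constraints, away from bifurcations. They treat inequalities by writing $g_j+z_j^2=0$. In the variables $(x,z)$, however, an ordinary change of the active set is a pitchfork bifurcation, even if (1) is strongly convex. This leaves a question: what does the ODE track once the active set changes?

We give three answers.

- As $\alpha\to0$, the ODE cannot converge to a curve of KKT points that leaves a constraint on which it has had a positive multiplier (Proposition 7).
- If every face carries a unique, non-degenerate KKT point, the ODE converges to the unique solution of a KKT system with memory, at a sharp rate (Theorem 11). This is the main result. It allows curved, moving constraints, and switches that are tangential, simultaneous or infinite in number.
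- A drift of the slack variables, which leaves (1) unchanged, removes the memory. Tracking then holds without any second-order condition (Theorem 14).

## 2 Related Work

The ODE comes from Fattahi et al. [2] and is studied further in [1, 3]. Primal-dual dynamics, which handle inequalities directly, are analysed in [4, 5]. For time-invariant problems, squared slacks are well known to create stationary points with multipliers of the wrong sign. These are saddle points, and second-order conditions exclude them [6]. The time-invariant flow is a barrier-projection method in the sense of [7].

That a slowly driven system lingers near an unstable equilibrium until an integral vanishes is the classical entry–exit relation; see [8]. For gradient flows, Scilla and Solombrino [9] identify the first jump when the critical eigenvalue is simple and has a fixed eigenspace. Hsu and Ruan [10] treat non-degenerate cycles of entries and exits. Recent work [11, 12] computes exit points with several transverse variables, including $\varepsilon|\log\varepsilon|$ corrections. These results analyse given passages along an invariant set. Our estimate assumes nothing about the itinerary.

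The closest limit systems arise elsewhere. In Maury's gluey particle model [13], a gap is complementary to an integrated contact force. For diagonal linear networks with a fixed quadratic loss and vanishing initialization, Pesme and Flammarion [14] and Berthier [15] obtain complementarity between the iterate and an integrated gradient; see [16] for mirror flows. We use the same logarithmic variable as these works. Their convex structure is not available here, and the limit in our setting need not consist of finitely many phases.

Counting large excursions by their energy cost follows Agostiniani and Rossi [17]. For a constant matrix, the two lemmas of Appendix A are variants of known estimates for polyhedral Skorokhod maps [18, 19] and for products of relaxed projections [20]. We prove the versions we need. Finally, the effect of a symmetry-breaking term on a delayed bifurcation is studied in [21].

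## 3 Our Approach

Index the equalities by $\mathcal E$ and the inequalities by $\mathcal I$. Let $G$ be the Jacobian of $(h,g)$ in $x$, with rows $G_j$, and put

$$s=-(h,g),\qquad L=f-\mu^\top s,\qquad r(x,\mu,t)=\nabla_xL=\nabla_x f+G^\top\mu .$$

Define also

$$Q=GG^\top+4\operatorname{diag}(s),\qquad m(x,t)=-Q^{-1}G\nabla_xf .$$

The Jacobian $J$ of the lifted constraints $h=0$, $g+z^2=0$ satisfies $JJ^\top=Q$. The ODE of [1] preserves these constraints and reads

$$\alpha\dot x=-r(x,\mu,t),\qquad \alpha\dot z_j=-2\mu_jz_j,\qquad \mu=m-\alpha Q^{-1}\partial_ts.\tag{ODE}$$

Since $s_j=z_j^2$ for $j\in\mathcal I$, and $s_j=0$ for $j\in\mathcal E$,

$$\alpha\dot s_j=-4\mu_js_j,\qquad\text{so}\qquad s_j(t)=s_j(0)\exp\Big(-\frac4\alpha\int_0^t\mu_j\Big).\tag{2}$$

The slack thus stores the integral of its multiplier. We identify the limit in terms of these integrals. We first bound the variation of $x$ uniformly in $\alpha$, which makes $x$ an approximate solution of the limit system. We then show that any two approximate solutions are close.

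## 4 Structural Results

### 4.1 Assumptions

Let $\mathcal F\subset\mathbb R^n\times[0,T]$ be the set of feasible pairs. The following hold throughout.

**Assumption 1 (Smoothness).** The functions $f,g,h$ are $C^3$ in $(x,t)$.

**Assumption 2 (LICQ).** At each point of $\mathcal F$, the rows $G_j$ with $s_j=0$ are linearly independent.

Hence $Q\succ0$ and $m$ is $C^2$ near $\mathcal F$. We write $\ell_\alpha=\alpha\log(1/\alpha)$. The letters $c,C$ denote positive constants independent of small $\alpha$.

### 4.2 First Definitions

The vector $m$ is the unique minimizer in

$$D(x,t)=\min_\mu\Big(|r(x,\mu,t)|^2+4\sum_js_j\mu_j^2\Big).$$

**Definition 3 (Stationary points).** A point of $\mathcal F$ is *stationary* if $D=0$, that is, $r(x,m,t)=0$ and $m_js_j=0$ for all $j$. For $S\subset\mathcal I$, a stationary point is *$S$-KKT* if $s_j=0$ on $S$ and $m_j\ge0$ on $\mathcal I\setminus S$.

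The $S$-KKT points are the KKT points of (1) with the constraints in $S$ turned into equalities. The usual KKT points correspond to $S=\emptyset$.

To localize, we borrow the word "prison" from [1].

**Definition 4 (Prison).** A *prison* with edge $\hat f\in C^1([0,T])$ is a compact, relatively open subset $K$ of $\{(x,t)\in\mathcal F: f(x,t)\le\hat f(t)\}$ whose slices $K(t)$ are non-empty. It is *simple* if:

1. no stationary point of $K$ has $f=\hat f$;
2. for all $t$ and $S$, the slice $K(t)$ contains at most one $S$-KKT point;
3. at each stationary point of $K$, the Hessian $\nabla^2_{xx}L(x,m,t)$ is positive definite on $\ker G_B$, where $B=\mathcal E\cup\{j:m_j\ne0\}$.

Condition 3 is the strong second-order sufficient condition on each face. Strict complementarity is not required. If $\nabla^2_{xx}f\succ0$, the constraints are affine in $x$, and $\mathcal F$ is compact with non-empty slices, then $\mathcal F$ is a simple prison. Example 16 is non-convex.

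Every stationary point is $S$-KKT for its own active set. Each slice of a simple prison therefore has finitely many stationary points.

For a feasible curve $x$, define its *memory* by

$$w_j(t)=\int_0^tm_j(x(\tau),\tau)\,d\tau,\qquad j\in\mathcal I .$$

**Definition 5 (KKT system with memory).** A *solution of* (M) *in $K$* is a right-continuous curve $x$ of bounded variation on $[0,T)$ such that, for all $t$,

$$x(t)\in K(t)\text{ is stationary},\qquad w_j(t)\ge0,\qquad w_j(t)\,g_j(x(t),t)=0\quad(j\in\mathcal I).\tag{M}$$

Replacing $w_j$ by $m_j$ in (M) gives the KKT conditions. In (M), a multiplier may stay negative until it has cancelled its positive past.

### 4.3 The Lyapunov Argument

Along (ODE), we have $\nabla_xf=r-G^\top\mu$ and $\dot s=-G\dot x+\partial_ts$. With (2), this gives

$$\frac{d}{dt}f(x(t),t)=\partial_tL-\frac1\alpha\Big(|r|^2+4\sum_js_j\mu_j^2\Big)\le C-\frac{D}{\alpha}\tag{3}$$

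on compact subsets of $\mathcal F$.

**Lemma 6.** *Let $K$ be a simple prison and $\alpha$ be small. Every solution of* (ODE) *starting in $K(0)$ exists on $[0,T]$, remains in $K$, and satisfies $\int_0^TD\,dt\le C\alpha$.*

*Proof.* On the compact set $K\cap\{f=\hat f\}$ we have $D\ge c$, so $f-\hat f$ has a negative derivative there by (3). As $K$ is closed and relatively open in the sublevel set, the solution cannot leave it. Compactness gives existence on $[0,T]$. Integrating (3) gives the bound. ∎

### 4.4 Constraints Are Not Released

The next statement needs no prison, and allows the initial conditions to depend on $\alpha$.

**Proposition 7.** *Let $\alpha_k\to0$, and let $x_k$ be corresponding solutions of* (ODE) *with graphs in a common compact subset of $\mathcal F$. Suppose that $x_k\to x^*$ almost everywhere, and that $x^*(t)$ is a KKT point for almost every $t$. If $j\in\mathcal I$ and $m_j(x^*(t),t)>0$ on a subset of $[0,t_1]$ of positive measure, then $g_j(x^*(t),t)=0$ for almost every $t\ge t_1$.*

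*Proof.* For $t\ge t_1$, the integral in (2) tends to $\int_0^tm_j(x^*,\tau)\,d\tau>0$ by dominated convergence. Hence $s_j(x_k(t),t)\to0$. ∎

### 4.5 Variation and Stability

The two propositions of this subsection are proved in Appendix B.

**Proposition 8.** *For small $\alpha$, the solutions of* (ODE) *in a simple prison satisfy $\int_0^T|\dot x|\,dt\le C$.*

**Definition 9 ($\delta$-solution).** For $\delta\ge0$, a curve $x$ of bounded variation with graph in $K$ and memory $w$ is a *$\delta$-solution* if

$$\int_0^T\Big(|r(x,m,t)|+\sum_j|m_j|s_j\Big)dt\le\delta,\qquad |\min(w_j,s_j)|\le\delta\quad(t<T,\ j\in\mathcal I).$$

The second condition implies that $w_j\ge-\delta$ always, and that $w_j\le\delta$ whenever $s_j>\delta$. Solutions of (M) are $0$-solutions.

**Proposition 10.** *Let $K$ be a simple prison, let $V>0$, and let $\phi$ be $C^2$ near $K$. There is $C=C(K,V,\phi)$ such that, for every $\delta\ge0$, any two $\delta$-solutions $x,x'$ of variation at most $V$ satisfy*

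$$\sup_{t\le T}\Big|\int_0^t\big(\phi(x(\tau),\tau)-\phi(x'(\tau),\tau)\big)d\tau\Big|\le C\delta .$$

### 4.6 The Main Result

**Theorem 11 (Limit with memory).** *Let $K$ be a simple prison, and let $x_\alpha$ solve* (ODE) *from a point $x_0\in K(0)$ with $g(x_0,0)<0$. Then* (M) *has exactly one solution $x$ in $K$. Let $w$ be its memory. For small $\alpha$:*

1. *for every $\phi$ that is $C^2$ near $K$,*
$$\sup_{t\le T}\Big|\int_0^t\big(\phi(x_\alpha,\tau)-\phi(x,\tau)\big)d\tau\Big|\le C_\phi\,\ell_\alpha;$$
2. *for every $j\in\mathcal I$,*
$$\sup_{t\le T}\Big|\frac\alpha4\log s_j(x_\alpha(t),t)+w_j(t)\Big|\le C\ell_\alpha;$$
3. $\int_0^T|x_\alpha-x|\,dt\le C\sqrt{\ell_\alpha}$.

*The order $\ell_\alpha$ in 1 and 2 cannot be improved.*

A constraint that is active at $x_0$ stays active by (2), and can be counted among the equalities.

*Proof.* Let $w^\alpha$ be the memory of $x_\alpha$. Since $\mu=m+O(\alpha)$, equation (2) gives

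$$w_j^\alpha=-\frac\alpha4\log s_j+O(\alpha).\tag{4}$$

Thus $w_j^\alpha\ge-C\alpha$, and $w^\alpha_j\le C\ell_\alpha$ whenever $s_j\ge\alpha$. Moreover,

$$|r(x_\alpha,m,t)|\le\alpha|\dot x_\alpha|+C\alpha,\qquad |m_j|s_j\le\frac\alpha4|\dot s_j|+C\alpha .$$

By Proposition 8, $x_\alpha$ is a $C\ell_\alpha$-solution whose variation is bounded independently of $\alpha$.

By Helly's theorem, some sequence $x_{\alpha_k}$ with $\alpha_k\to0$ converges pointwise to a curve of bounded variation. Let $x$ be its right-continuous version. By dominated convergence, the memories converge uniformly and (M) holds almost everywhere. By right-continuity it holds on $[0,T)$.

Uniqueness follows from Proposition 10 with $\delta=0$ and $\phi$ a coordinate function. The same proposition with $\delta=C\ell_\alpha$ gives 1. Taking $\phi=m_j$ and using (4) gives 2.

For 3, let $u=x_\alpha-x$ and cut $[0,T]$ into equal intervals $I$ of length comparable to $\sqrt{\ell_\alpha}$. On each of them,

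$$\int_I|u|\le\Big|\int_Iu\Big|+|I|\operatorname{Var}_Iu\le C\ell_\alpha+|I|\operatorname{Var}_Iu .$$

Summing gives 3. Sharpness is shown in Example 15. ∎

A minimizer of $f(\cdot,t)$ on $K(t)$ is a local minimizer of (1), hence a KKT point. In a simple prison it is therefore unique, and we call it $x^*(t)$. It is continuous in $t$, because the KKT points of $K$ form a compact set. It is also Lipschitz, by Robinson's theorem [22]: under LICQ and the strong second-order condition, the KKT pairs of a program with $C^2$ data locally form one Lipschitz branch in the parameter.

**Corollary 12 (Exact criterion for tracking).** *In the setting of Theorem 11, $x_\alpha\to x^*$ in $L^1$ if and only if, for all $j\in\mathcal I$ and $t_1<t_2$,*

$$m_j(x^*(t_1),t_1)>0\ \Longrightarrow\ g_j(x^*(t_2),t_2)=0 .$$

*Otherwise, the regret $\int_0^T\big(f(x_\alpha,t)-f(x^*,t)\big)dt$ tends to a positive limit.*

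*Proof.* The multipliers of the inequalities along $x^*$ are continuous and non-negative, so the condition says precisely that $x^*$ solves (M). By uniqueness, this means $x=x^*$. If $x\ne x^*$, the two curves differ on an interval by right-continuity, and $f(x,t)>f(x^*,t)$ there. Apply Theorem 11 with $\phi=f$. ∎

## 5 Algorithms

### 5.1 A Reformulation

The memory is caused by the invariance of $\{z_j=0\}$. We remove it by lifting (1) to

$$h(x,t)=0,\qquad g_j(x,t)+(z_j+t)^2=0 .$$

At each time, this is a translate of the usual lifted problem. Put $\zeta_j=z_j+t$ for $j\in\mathcal I$, and $\zeta_j=0$ for $j\in\mathcal E$. The ODE of [1] becomes

$$\alpha\dot x=-r(x,\mu,t),\qquad\alpha\dot\zeta_j=\alpha-2\mu_j\zeta_j\quad(j\in\mathcal I),\qquad\mu=m+\alpha Q^{-1}(2\zeta-\partial_ts).\tag{ODE$^+$}$$

We start it from $\zeta_j(0)=\sqrt{s_j(x_0,0)}$. Only the time derivative of the constraints has acquired a new term, so the cost of evaluating the vector field is essentially unchanged.

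### 5.2 Tracking

The next definition is the analogue of a contracting basin [1], stated in the original variables.

**Definition 13.** A prison is *contracting* if $f^*(t)=\min_{K(t)}f(\cdot,t)$ is continuous, $f^*<\hat f$, and every KKT point in $K(t)$ has value $f^*(t)$.

Simple prisons are contracting. A contracting prison may also contain plateaux of minima, and arbitrary sets of stationary points with a negative multiplier.

**Theorem 14 (Tracking with drifting slacks).** *Let $K$ be a contracting prison and $\epsilon,\nu>0$. For small $\alpha$, every solution of* (ODE$^+$) *from a point $x_0\in K(0)$ with $f(x_0,0)\le\hat f(0)-\epsilon$ exists on $[0,T]$, remains in $K$, and satisfies*

$$f(x(t),t)-f^*(t)\le\epsilon\qquad\text{for all }t\in[\nu,T].$$

*If $K$ is simple, then in addition $\int_\nu^T\big(f(x(t),t)-f^*(t)\big)dt\le C\ell_\alpha$.*

The proof is in Appendix C.

### 5.3 Two Illustrations

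**Example 15.** Minimize $\frac12(x-\beta(t))^2$ subject to $-x\le0$, where $|\beta|\le1$ and $x_0=1$. The sublevel set with edge $\hat f=1$ is a simple prison.

Take $\beta=\cos t$. The solution of (M) is $x=\cos t$ up to time $\pi/2$. From then on,

$$x(t)=0,\qquad w(t)=1-\sin t\ge0 .$$

The minimizer is $\max(\cos t,0)$, yet the limit of (ODE) never leaves the boundary again. Its regret grows by $\pi/4$ per period. In particular, the basins in the inequality theorem of [1] must be understood in the lifted variables. By contrast, (ODE$^+$) has regret $O(\ell_\alpha)$ on $[\nu,T]$.

Now take $\beta=0$, so that $x=w=0$. Then (ODE) reduces to

$$\alpha\Big(1+\frac1{4x_\alpha}\Big)\dot x_\alpha=-x_\alpha,\qquad\text{whence}\qquad\frac1{4x_\alpha}-\log x_\alpha=\frac t\alpha+\frac14 .$$

Therefore $x_\alpha(T)\sim\alpha/(4T)$, and

$$\int_0^Tx_\alpha\,dt=\alpha\big(1-x_\alpha(T)\big)-\frac\alpha4\log x_\alpha(T)\sim\frac{\ell_\alpha}4 .$$

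This proves both sharpness claims of Theorem 11.

**Example 16.** A target $\beta(t)\in\mathbb R^n\setminus\{0\}$ is followed from outside the unit ball: $f=\frac12|x-\beta|^2$ and $g=\frac12(1-|x|^2)$. Take the edge $\hat f=\frac12(1+|\beta|^2)$. The stationary points in the sublevel set are $\beta$, when it is feasible, and $\beta/|\beta|$. At the latter, $m=1-|\beta|$ and $\nabla^2_{xx}L=|\beta|I$. The prison is thus simple.

Suppose that the target passes once through the ball, entering at time $t_1$. The limit stays on the sphere after the target has left. It jumps to the target only when the average of $|\beta|$ over $[t_1,t]$ has returned to $1$.

## 6 Conclusions

Squared slacks preserve the minimizers of each frozen problem, but they change what is tracked over time. The vanishing-momentum limit is the system (M), which agrees with the KKT system only until a loaded constraint is released. A drift of the slacks corrects this.

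Our results concern exact solutions of the ODEs on a finite horizon. We have not analysed time discretizations, or the selection of a limit when a face carries several KKT points. We do not claim that the $L^1$ rate in Theorem 11 is optimal.

## A Two Lemmas on Sign Conditions

**Lemma 17.** *Let $M(t)$, $t\in[a,b]$, be symmetric $d\times d$ matrices with spectra in $[1/\kappa,\kappa]$ and total variation at most $V$. Let $e$ be absolutely continuous, with $\dot e=My+u$ and $y,u\in L^1$. Let $\rho\ge0$, and suppose that, almost everywhere, $e_jy_j\le0$ whenever $|e_j|>\rho$. Then*

$$\sup|e|\le C(d,\kappa,V)\Big(|e(a)|+\rho+\int_a^b|u|\Big).$$

*Proof.* It suffices to treat $\rho>0$. We may also take $M$ smooth. Indeed, mollification preserves the bounds on $M$, and changes $u$ by a term that tends to $0$ in $L^1$.

For $J\subset[d]=\{1,\dots,d\}$, let $q_J=e_J^\top M_{JJ}^{-1}e_J$, with $q_\emptyset=0$. With $\Lambda=4\kappa^6$, define

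$$W=q_{[d]}+\max_J\big(\Lambda^{|J|}\rho^2-q_J\big)\ \ge\ \kappa^{-1}|e|^2+\rho^2 .$$

Let $J$ attain the maximum, let $k=|J|$, and let $j\notin J$. Comparing $J$ with $\emptyset$ gives $|e_J|^2\le\kappa\Lambda^k\rho^2$. Comparing $J$ with $J\cup\{j\}$ gives $q_{J\cup\{j\}}\ge(\Lambda-1)\Lambda^k\rho^2$. Hence

$$e_j^2\ge\Big(\frac{\Lambda-1}\kappa-\kappa\Big)\Lambda^k\rho^2\ge2\kappa^5\Lambda^k\rho^2 .$$

It follows that

$$|e_j|>\rho,\qquad|e_j|\ge\kappa^2|e_J|\ge|M_{jJ}M_{JJ}^{-1}e_J|.\tag{5}$$

Almost everywhere, $\dot W$ equals the derivative of any maximizing branch. The terms $y_j$ with $j\in J$ cancel in $\dot q_{[d]}-\dot q_J$, so

$$\dot W\le2\sum_{j\notin J}y_j\big(e_j-M_{jJ}M_{JJ}^{-1}e_J\big)+C|e||u|+C|\dot M||e|^2 .$$

By (5), each term of the sum is non-positive. Thus $\frac d{dt}\sqrt W\le C|u|+C|\dot M|\sqrt W$, and Grönwall's lemma concludes. ∎

**Lemma 18.** *Let $M$ be constant, symmetric and positive definite. Let $\Delta(t)$ be diagonal, non-negative, bounded and measurable. If $\dot e=-M\Delta e+u$ on $[a,b]$, then*

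$$\int_a^b|\Delta e|\le C_M\Big(|e(a)|+\int_a^b|u|\Big),$$

*where $C_M$ does not depend on $\Delta$.*

*Proof.* Let $\sigma_j=\operatorname{sign}e_j$, and solve $\dot p=\Delta(Mp-\sigma)$ with $p(b)=0$. In reversed time, $\tilde e=Mp$ starts from $0$ and satisfies $\dot{\tilde e}=M\Delta(\sigma-\tilde e)$. Lemma 17 with $\rho=1$ gives $|p|\le C_M$. Now integrate

$$\frac d{dt}\,p^\top e=-\sigma^\top\Delta e+p^\top u=-\|\Delta e\|_1+p^\top u .\qquad∎$$

## B Proofs of Propositions 8 and 10

### B.1 Proof of Proposition 8

We first show that each point of $K$ has a neighbourhood in which every arc of a solution has length at most $C$, for small $\alpha$.

*Part 1: Non-stationary points.* Near such a point, $D\ge c$. By (3),

$$|\dot x|\le \frac C\alpha\le C'\frac D\alpha\le C'\Big(C-\frac d{dt}f\Big),$$

and the right-hand side has a bounded integral.

*Part 2: Stationary points.* Bars denote values at the given point, and $\bar H=\nabla^2_{xx}L(\bar x,\bar m,\bar t)$. Split the indices into

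$$B=\mathcal E\cup\{j:\bar m_j\ne0\},\qquad Z=\{j\in\mathcal I:\bar m_j=\bar s_j=0\},\qquad N=\{j:\bar s_j>0\},\tag{6}$$

and let $A=B\cup Z$. Consider an arc within distance $R$ of the point. For small $R$ and $\alpha$, each $s_j$ with $j\in B$ is monotone by (2). Hence $\int|\dot s_B|\le C$.

Write $u\simeq v$ if

$$|u-v|\le C\big((R+\alpha)|\dot x|+1+|\dot s_B|\big),$$

with $C$ independent of small $R$ and $\alpha$. Here $r=r(x,\mu,t)$. Since $\mu$ is a $C^1$ function of $(x,t,\alpha)$, we have

$$|\dot\mu|+|\dot r|+|\dot s|\le C(1+|\dot x|),\qquad |r|+|\mu-\bar m|\le C(R+\alpha).$$

The formula for $\mu$ is equivalent to $G_jr+4s_j\mu_j=-\alpha\partial_ts_j$ for all $j$. Differentiating it, and using $\bar m_j=0$ outside $B$, gives $\bar G_j\dot r\simeq-4\bar s_j\dot\mu_j$. Differentiating the definition of $r$ gives $\dot r\simeq\bar H\dot x+\bar G^\top\dot\mu$. We eliminate $\dot\mu_N$ and obtain

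$$\bar G_A\dot r\simeq0,\qquad\Gamma\dot r\simeq\bar H\dot x+\bar G_A^\top\dot\mu_A,\qquad\text{where }\ \Gamma=I+\sum_{j\in N}\frac{\bar G_j^\top\bar G_j}{4\bar s_j}.\tag{7}$$

Let the columns of $U_0$ be a $\Gamma$-orthonormal basis of $\ker\bar G_A$. By LICQ, there is a matrix $U_1$ with

$$\bar G_BU_1=0,\qquad\bar G_ZU_1=-I,\qquad U_0^\top\Gamma U_1=0 .$$

The columns of $U=[U_0\ U_1]$ are a basis of $\ker\bar G_B$, so $M=U^\top\bar HU\succ0$. Put

$$e=(U_0^\top\Gamma r,\ \mu_Z),\qquad y=(U_0^\top\Gamma\dot x,\ \dot s_Z).$$

By (ODE) and (2), we have exactly $y=-\Delta e$, with $\Delta=\alpha^{-1}\operatorname{diag}(1,\dots,1,4s_Z)$.

Since $\bar G\dot x\simeq-\dot s$, we have $\bar G_A(\dot x-Uy)\simeq0$. Also $U_0^\top\Gamma(\dot x-Uy)=0$. Together these give $\dot x\simeq Uy$.

The first relation in (7) places $\dot r$ in the range of $U_0$, up to an error $\simeq0$. So $U_1^\top\Gamma\dot r\simeq0$. Multiplying the second relation by $U_0^\top$ and by $U_1^\top$ now gives

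$$U_0^\top\Gamma\dot r\simeq U_0^\top\bar H\dot x,\qquad\dot\mu_Z\simeq U_1^\top\bar H\dot x .$$

In other words, $\dot e\simeq My=-M\Delta e$. Lemma 18 and $\dot x\simeq Uy$ yield

$$\int|\dot x|\le C+C(R+\alpha)\int|\dot x| .$$

For small $R$ and $\alpha$, the last term is absorbed. If $\ker\bar G_B=\{0\}$, then $\dot x\simeq0$ and the same bound follows directly.

*Part 3: Counting arcs.* By compactness, there is $R>0$ such that, for small $\alpha$, every arc of the graph of a solution with diameter at most $R$ has length at most $C$.

There are $\tau,c>0$ such that every compact connected subset of $K$ with diameter $R$ and time extent at most $\tau$ contains a point where $D\ge2c$. Otherwise, a Hausdorff limit of such sets would be a connected set of stationary points, of diameter $R$, in a single slice. But each slice has finitely many stationary points.

Choose $R'<R/2$ such that $D$ varies by at most $c$ over distances at most $R'$ in $K$, and reduce $\tau$ below $R'/2$. An arc of diameter $R$ and duration at most $\tau$ then contains a subarc on which $D\ge c$ and $x$ travels at least $R'/2$. Since $|\dot x|\le C/\alpha$, this subarc contributes at least $c'\alpha$ to $\int D\,dt$. By Lemma 6, the number of non-overlapping arcs of this kind is bounded.

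Cut the trajectory whenever the current arc reaches diameter $R$ or duration $\tau$. This produces boundedly many arcs, each of bounded length. ∎

### B.2 Proof of Proposition 10

Primes refer to the curve $x'$. We show that each point $(\bar x,\bar x',\bar t)$ of the compact set $\{(x,x',t):x,x'\in K(t)\}$ has a neighbourhood with the following property. If $(x(t),x'(t),t)$ lies in it for $a<t<b$, then

$$\Big|\int_a^b\big(\phi(x,t)-\phi(x',t)\big)dt\Big|\le C\big(|w(a)-w'(a)|+\delta\big),\tag{8}$$

and likewise with each $m_j$ in place of $\phi$. The left-hand side is bounded, so we may assume that $\delta$ is small.

*Part 1: One point is not stationary.* The integrand of Definition 9 for that curve is at least $c$ on $(a,b)$. Hence $b-a\le\delta/c$, which gives (8).

*Part 2: Two distinct stationary points.* Let $S$ be the set of inequalities active at both points. They cannot both be $S$-KKT. After exchanging them if necessary, $\bar m_j<0$ for some $j\in\mathcal I\setminus S$. Then $\bar s_j=0$, and so $\bar s'_j>0$.

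In a small neighbourhood, $m_j\le-c$ and $s_j'\ge c>\delta$. The latter forces $w_j'(a)\le\delta$. Therefore

$$-\delta\le w_j(b)\le w_j(a)-c(b-a)\le|w(a)-w'(a)|+\delta-c(b-a).$$

This bounds $b-a$ and gives (8).

*Part 3: The same stationary point.* Use the index sets (6), and consider the $C^2$ map

$$\Theta(x,\mu,t)=(r,\ s_B,\ \mu_N,\ s_Z,\ t).$$

A vector $(\xi,\lambda,\theta)$ in the kernel of its derivative at $(\bar x,\bar m,\bar t)$ satisfies $\theta=0$, $\lambda_N=0$, $\bar G_A\xi=0$ and $\bar H\xi+\bar G_A^\top\lambda_A=0$. Then $\xi^\top\bar H\xi=0$, so $\xi=0$, and $\lambda=0$ by LICQ. Thus $\Theta$ is a local $C^2$ diffeomorphism.

On a small convex neighbourhood of $(0,\bar t)$, define $X$ and $\Pi$ by

$$(X(\sigma,t),\Pi(\sigma,t),t)=\Theta^{-1}(0,0,0,\sigma,t).$$

Differentiation in $\sigma$ gives

$$G_BX_\sigma=0,\qquad G_ZX_\sigma=-I,\qquad\nabla^2_{xx}L\,X_\sigma+G_A^\top\partial_\sigma\Pi_A=0 .$$

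Consequently $\partial_\sigma\Pi_Z=X_\sigma^\top\nabla^2_{xx}L\,X_\sigma$. This matrix is symmetric, and it is uniformly positive definite if the neighbourhood is small.

Put $\sigma_j(t)=\max(s_j(x(t),t)-\delta,0)$ for $j\in Z$, and define $\sigma'$ likewise. Near the point, $|s_B|+|m_N|\le C\sum_j|m_j|s_j$. As $\Theta^{-1}$ is Lipschitz, Definition 9 gives

$$\int_a^b\big(|x-X(\sigma,t)|+|m-\Pi(\sigma,t)|\big)dt\le C\delta,\tag{9}$$

and the same holds for $x'$. With $e=(w-w')_Z$ and $y=\sigma-\sigma'$, we obtain

$$\dot e=M(t)y+u,\qquad M(t)=\int_0^1\partial_\sigma\Pi_Z(\sigma'+\theta y,t)\,d\theta,\qquad\int_a^b|u|\le C\delta .$$

Since $\Pi$ is $C^2$, the variation of $M$ is at most $C(1+V)$.

If $y_j>0$, then $s_j>\delta$, so $w_j\le\delta$ and $e_j\le2\delta$. Symmetrically, $y_j<0$ implies $e_j\ge-2\delta$. Lemma 17 therefore applies with $\rho=2\delta$, and

$$\sup_{[a,b]}|e|\le C(|e(a)|+\delta).$$

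By (9), up to errors of $L^1$ norm at most $C\delta$,

$$\phi(x,t)-\phi(x',t)=\gamma(t)^\top y=\gamma(t)^\top M(t)^{-1}\dot e .$$

Here $\gamma(t)$ is the average of $\nabla_\sigma[\phi(X(\cdot,t),t)]$ over the segment from $\sigma'$ to $\sigma$. The factor $\gamma^\top M^{-1}$ is bounded and has variation at most $C(1+V)$. Integration by parts gives (8). If $Z$ is empty, (8) follows directly from (9).

*Part 4: Patching.* Take a finite cover by these neighbourhoods, and a Lebesgue number for it. The curve $(x,x',t)$ has variation at most $2V+T$. So a number of cut points depending only on $V$ and the cover divides $[0,T]$ into open intervals, on each of which the curve stays in one neighbourhood.

Apply (8) to the functions $m_j$ on successive intervals, starting from $w(0)=w'(0)=0$. This gives $|w-w'|\le C\delta$ at every cut point. Summing (8) for $\phi$ over the intervals up to time $t$ completes the proof. ∎

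## C Proof of Theorem 14

Let $[0,T']$ be the largest interval on which the solution exists and remains in $K$.

*Part 1: The multipliers have the right sign on average.* Along (ODE$^+$), identity (3) holds with the additional bounded term $2\mu^\top\zeta$. Also $\alpha|\dot\zeta|\le C$, so $|\dot\mu|\le C(1+|\dot x|)$. Hence

$$\frac d{dt}f\le C,\qquad\int_0^{T'}D\,dt\le C\alpha,\qquad\int_0^{T'}|\dot\mu|^2dt\le\frac C\alpha.\tag{10}$$

Fix $j\in\mathcal I$. The variable $\zeta_j$ stays non-negative and satisfies $\dot\zeta_j\ge1-C\zeta_j/\alpha$. So $\zeta_j\ge c\alpha$ for $t\ge\alpha$. On $[\alpha,T']$, the function $\omega_j=-\frac\alpha2\log\zeta_j$ thus satisfies

$$|\omega_j|\le C\ell_\alpha,\qquad\dot\omega_j=\mu_j-\frac\alpha{2\zeta_j}\le\mu_j.\tag{11}$$

Let $\eta=\max(-\mu_j,0)$ and $Y=\int_\alpha^{T'}\eta^4dt$, with $Y=0$ if $T'\le\alpha$. By (11), $\eta^4\le-\eta^3\dot\omega_j$. Integration by parts, the Cauchy–Schwarz inequality and (10) give

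$$Y\le C\ell_\alpha+C\ell_\alpha\int_\alpha^{T'}\eta^2|\dot\mu_j|\,dt\le C\ell_\alpha+C\ell_\alpha\sqrt{Y/\alpha}.$$

So $Y\le C\alpha\log^2(1/\alpha)$. Since $\mu=m+O(\alpha)$, we conclude that

$$\int_0^{T'}\Big(D+\sum_{j\in\mathcal I}\max(-m_j,0)^4\Big)dt\le C\alpha\log^2(1/\alpha).\tag{12}$$

The integrand is continuous on $K$ and vanishes exactly at the KKT points.

*Part 2: Tracking.* Reducing $\epsilon$ only strengthens the claim, so assume $f^*+\epsilon<\hat f$. Choose $\tau\in(0,\nu]$ such that $C\tau$, with $C$ from the first bound in (10), and the oscillations of $f^*$ and $\hat f$ over intervals of length $\tau$ are all below $\epsilon/4$. Then $f(x(t),t)<\hat f(t)$ for $t\le\min(\tau,T')$.

Suppose that $f-f^*>\epsilon$ at some $t\in[\tau,T']$. By (10), $f-f^*\ge\epsilon/2$ throughout $[t-\tau,t]$. The compact set $K\cap\{f-f^*\ge\epsilon/2\}$ contains no KKT point, so the integral in (12) is at least $c\tau$. This is impossible for small $\alpha$.

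Hence $f-f^*\le\epsilon$ on $[\tau,T']$, and $f<\hat f$ on $[0,T']$. As $K$ is compact and relatively open, $T'=T$.

*Part 3: Regret in a simple prison.* Stars denote values along the Lipschitz curve $x^*$, with $\mu^*=m(x^*,t)$ and $H^*=\nabla^2_{xx}L(x^*,\mu^*,t)$. Let $\xi=x-x^*$. By Part 2 and uniqueness of the minimizer, $\xi\to0$ uniformly on $[\nu,T]$ as $\alpha\to0$.

We claim that, for small $\xi$ and uniformly in $t$,

$$\xi^\top H^*\xi+\tfrac12\mu^{*\top}s\ge c|\xi|^2.\tag{13}$$

Fix $\bar t$, and let $B$ be as in (6) at $x^*(\bar t)$. By condition 3 of Definition 4, there is $\Lambda$ with $\xi^\top H^*\xi+\Lambda|G^*_B\xi|^2\ge2c|\xi|^2$ for $t$ near $\bar t$. For such $t$, the multipliers $\mu_j^*$ with $j\in B\cap\mathcal I$ are bounded below by a positive constant, and $s^*_B=0$. Therefore

$$|G_B^*\xi|^2\le2|s_B|^2+C|\xi|^4\le C|\xi|\,\mu^{*\top}s+C|\xi|^4 .$$

This proves (13) near $\bar t$, and compactness makes it uniform.

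Consider the Volterra-type function

$$\mathcal H=\frac\alpha2|\xi|^2+\sum_{j\in\mathcal I}\Big(\frac\alpha4s_j+s_j^*\omega_j\Big).$$

By (11) and (ODE$^+$), $|\mathcal H|\le C\ell_\alpha$ and

$$\dot{\mathcal H}\le-r^\top\xi-\mu^\top(s-s^*)+C\ell_\alpha .$$

Since $|\mu-\mu^*|\le C(|\xi|+\alpha)$, Taylor expansion gives

$$r^\top\xi=\xi^\top H^*\xi-(\mu-\mu^*)^\top(s-s^*)+O(|\xi|^3+\alpha).$$

Using $\mu^{*\top}s^*=0$ and (13), we obtain on $[\nu,T]$

$$\dot{\mathcal H}\le-\frac c2|\xi|^2-\frac12\mu^{*\top}s+C\ell_\alpha .$$

Finally,

$$f-f^*=L(x,\mu^*,t)-L(x^*,\mu^*,t)+\mu^{*\top}s\le C|\xi|^2+\mu^{*\top}s .$$

Integrating over $[\nu,T]$ bounds the regret by $C\ell_\alpha$. ∎
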